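# Inflow Coefficient Thresholds for the Relaxed Link-Node Complementarity Model of Dynamic User Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Ban, Liu and Ferris compute dynamic user equilibria by freezing the flow propagation and solving a relaxed complementarity problem. They stabilize this problem by adding a small inflow term to an affine link travel time. We ask how large that term must be on networks with many destinations. When the frozen travel times are constant in time, the ratio of the inflow coefficient to the link flow coefficient has an exact threshold, asymptotically 0.2172 times the travel time. At or above it, the relaxed problem is solvable in polynomial time and has unique inflows on congestible links. For every positive ratio below it, the problem is PPAD-hard and can have exponentially many solutions. In light traffic, the same threshold decides whether all equilibria of the unrelaxed model must agree to first order. If the frozen travel times may vary, no ratio suffices, because flows and costs are propagated with different weights. Once these weights are matched, the threshold over all first-in-first-out profiles lies asymptotically between 0.2705 and 0.2801 times the largest travel time. The upper estimate rests on a new bound for the least eigenvalue of unit interval graphs.

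## 1. Introduction

Many algorithms for the dynamic user equilibrium (DUE) problem fix the times at which vehicles leave each link, solve the assignment problem that remains, and then update those times. Janson (*1*) and Chen and Hsueh (*2*) are early examples. Ban, Liu and Ferris (*3*) gave this approach a link-node form. Their model, *NCPDUE*, is a nonlinear complementarity problem (NCP) with exact flow propagation, and their algorithm solves one "relaxed" NCP per iteration. The method depends on the relaxed NCP being easy.

With the link travel time of Friesz et al. (*4*), the Jacobian of the relaxed NCP has a zero diagonal. The authors of (*3*) therefore added a small multiple of the inflow rate to the travel time, and reported that it helped numerically. Daganzo (*5*) had shown that dependence on the inflow endangers the first-in-first-out (FIFO) property, so the coefficient should be as small as possible. To our knowledge, nobody has asked how small it can be.

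Related work does not supply such a value. Wie et al. (*6*) studied existence and uniqueness for an earlier arc-based complementarity model. Mounce (*7*) proved monotonicity for a queueing model with one bottleneck per route, and Iryo (*8*) found multiple equilibria with several origin-destination (OD) pairs. For static games, Klimm and Warode (*9*) proved PPAD-hardness with class-dependent affine costs, and Harks (*10*) characterized the cost functions that make all atomic splittable congestion games monotone. In the relaxed NCP, all users of a link share one cost function, and they interact only through the order in which they enter.

In this paper, we show that two conditions on individual links decide the worst-case difficulty of the relaxed NCP. The weights that propagate flows must equal those that propagate costs, and the travel time Jacobian must be positive semidefinite. Their sufficiency is a standard monotonicity argument. We prove that any one link type violating either condition, combined with links of one-interval length, makes the problem PPAD-hard. The idea of deriving hardness from a single non-monotone component is due to Chen et al. (*11*), in the setting of markets.

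We then determine the inflow coefficient that these conditions require. The value is exact for constant frozen travel times. For arbitrary FIFO profiles with matched weights, our asymptotic bounds differ by less than 4 percent. The latter question concerns the least eigenvalue of a unit interval graph, which we bound in terms of its clique number. The closest spectral results we know treat the larger class of claw-free graphs and are stated in terms of degrees (*12*, *13*).

Section 2 states the model and the two conditions, and Section 3 proves their necessity. Section 4 derives the thresholds. Section 5 evaluates them for the test network of (*3*), and Section 6 lists what remains open.

## 2. Relaxed NCP model

### 2.1 Link Travel Time and Flow Propagation

We take the interval length $\Delta$ as the unit of time, so that interval $k$ is $[k-1,k]$, for $k=1,\dots,K$. Let $u_{as}^k$ be the inflow to link $a$ towards destination $s$, let $u_a^k=\sum_s u_{as}^k$, and let $x_a^k$ be the flow on the link at the start of the interval. The travel time used in (*3*) is

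$$\tau_a^k=\alpha_a(1+\beta_a^u u_a^k+\beta_a^x x_a^k)=\alpha_a+b_a(r_au_a^k+x_a^k). \tag{1}$$

We assume $\alpha_a\ge1$ and nonnegative coefficients. We call $r_a$ the *ratio* of the link. In general units it equals $\beta_a^u/(\beta_a^x\Delta)$. A link is *congestible* if $b_a>0$, and *free* if both $\beta$ coefficients vanish.

A *profile* is a sequence of frozen travel times $\bar\tau^1,\dots,\bar\tau^{K+1}\ge\alpha$ whose exit times $e^k=k-1+\bar\tau^k$ increase strictly. Link indices are omitted where possible. A profile defines two sets of weights:

$$V_{lk}=\frac{\big|[e^k,e^{k+1}]\cap[l-1,l]\big|}{e^{k+1}-e^k},\qquad W_{lk}=\big|[e^k,e^k+1]\cap[l-1,l]\big|. \tag{2}$$

Here $V_{lk}$ is the share of the inflow of interval $k$ that exits in interval $l$. This is the matrix produced by Algorithm DL of (*3*), which builds on Nie and Zhang (*14*). The weights $W_{lk}$ interpolate the downstream travel time linearly at $e^k$, as in equations (19) and (20) of (*3*), with every quantity dated at the start of its interval. We also consider *matched weights*, in which $W$ is replaced by $V$. In both cases each column sums to one and vanishes for $l\le k$.

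With the profile frozen, the travel times are affine in the inflows:

$$\tau_a=\alpha_a\mathbf 1+T_au_a,\qquad T_a=b_a(r_aI+X_a),\qquad X_{kj}=\begin{cases}\sum_{l\ge k}V_{lj},&j<k,\\0,&j\ge k.\end{cases} \tag{3}$$

*Loading* a base inflow $\bar u\ge0$ means generating the profile recursively from (2) and (3) with $u=\bar u$. The empty base $\bar u=0$ gives $\bar\tau^k=\alpha$.

### 2.2 Complementarity Formulation

Let $d_{is}^k$ be the demand and $\eta_{is}^k$ the minimum travel time from node $i$ to $s$, which is written $\pi$ in (*3*). For each $s$ we keep only the nodes and links on paths to $s$. We set $\eta_{ss}^k=0$, and for $k>K$ we set $\eta_{is}^k$ equal to the free-flow distance $\eta^0_{is}$. The relaxed NCP is

$$0\le u_{as}^k\ \perp\ \tau_a^k+\sum_lW_{a,lk}\,\eta_{js}^l-\eta_{is}^k\ge0,\qquad a=(i,j), \tag{4a}$$

$$0\le \eta_{is}^k\ \perp\ \sum_{a\in\mathrm{out}(i)}u_{as}^k-d_{is}^k-\sum_{a\in\mathrm{in}(i)}\sum_lV_{a,kl}\,u_{as}^l\ge0. \tag{4b}$$

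Since $\eta$ stands for minimum travel times, we require of a solution that

$$\eta_{is}^k=\min_{a=(i,j)}\Big(\tau_a^k+\sum_lW_{a,lk}\,\eta_{js}^l\Big). \tag{5}$$

As in Theorem 1 of (*3*), flow conservation in (4b) holds with equality. Otherwise $\eta_{is}^k=0$ while some outgoing link is used, which contradicts $\tau>0$. A solution of *NCPDUE* is a solution of the relaxed NCP whose base inflow is its own inflow.

### 2.3 A Sufficient Condition

The two link conditions are

- **(C1)** $W_a=V_a$;
- **(C2)** $T_a+T_a^T$ is positive semidefinite.

**Theorem 1** If every link satisfies (C1) and (C2), the relaxed NCP has a solution, and for rational data one can be computed in time polynomial in the size of (4). The aggregated inflow $u_a$ is unique on every link for which $T_a+T_a^T$ is positive definite.

**Proof.** By (C1), problem (4) is a linear complementarity problem with matrix

$$\begin{pmatrix}J&-\Lambda^T\\ \Lambda&0\end{pmatrix},\qquad u^TJu=\sum_au_a^TT_au_a,$$

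where $\Lambda$ is the flow conservation matrix. By (C2), this matrix is positive semidefinite. Any conserved flow together with $\eta=0$ is feasible. A feasible positive semidefinite problem has a solution (*15*, Theorem 3.1.2), and one can be found in polynomial time (*16*). Two solutions satisfy $\sum_a(u_a-u_a')^TT_a(u_a-u_a')\le0$, which gives the uniqueness claim.

To enforce (5), compute $\eta^*$ from it by backward recursion. Then $\eta^*\ge\eta$ by (4a). Because $W=V$, a used link gives weight only to downstream intervals that receive flow. Backward induction therefore gives $\eta^*=\eta$ wherever flow leaves a node. Hence $(u,\eta^*)$ also solves (4). □

## 3. Necessity of the link conditions

### 3.1 Non-Monotone Blocks

A *unit link* has $\alpha=\bar\tau^k=1$. It passes its inflow to the next interval and has $x^k=u^{k-1}$. A *connector* is a path of free unit links.

A *block* is a path of one or two links together with finitely many *ports*. A port is a link of the path and an entry interval. Suppose flows $f$ enter at the ports and continue to the end of the path. Their travel times to the end, evaluated as in (5), have the form $c+Bf$. Scaling all $b_a$ in the block scales $B$ by the same factor.

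**Lemma 1** Let $r_0>0$ be rational, and suppose a congestible link with rational data violates (C1) or (C2). Then some block made of this link and unit links of ratio $r_0$ has an integer vector $w$ with $w^TBw<0$.

**Proof.** If (C2) fails, take the link itself, with all its intervals as ports. If $r_0<1$, take a unit link with $n$ consecutive ports and $w_k=(-1)^k$. Then $w^TBw=b(r_0n-n+1)$, which is negative for large $n$.

Otherwise $r_0\ge1$, and some columns $V_k$ and $W_k$ differ. Follow the link by a unit link with matrix $T'$. For $y=V_k-W_k$ we have

$$y^TT'y=b'\Big(r_0\sum_l y_l^2+\sum_l y_ly_{l+1}\Big)>0.$$

Take as ports interval $k$ of the first link, with flow $f_0$, and the intervals of the second link on which $V_k$ or $W_k$ is nonzero, with flows $g$. The quadratic form of the block is

$$T_{kk}f_0^2+(f_0W_k+g)^TT'(f_0V_k+g).$$

At $f_0=1$ and $g=-(V_k+W_k)/2$ it equals $T_{kk}-\tfrac14y^TT'y$, which is negative for large $b'$. Clearing denominators gives $w$. □

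### 3.2 Network Construction

In the networks below, each OD pair has its own origin and destination, a unit demand in interval 1, and at most two routes. A two-route pair $p\in P$ sends the share $(1\pm\sigma_p)/2$ along its route $\pm$. Let $F_p(\sigma)$ be the travel time of route $+$ minus that of route $-$.

We call $\sigma$ an *equilibrium of $F$ on $[\theta,1]^P$* if $F_p(\sigma)>0$ implies $\sigma_p=\theta$ and $F_p(\sigma)<0$ implies $\sigma_p=1$. This is a variational inequality on a cube, so an equilibrium exists whenever $F$ is continuous (*17*, Corollary 2.2.5). The solutions of (4) and (5) correspond to the equilibria with $\theta=-1$.

**Lemma 2** Fix $r_0$, a block and $w$ as in Lemma 1. Let $\Phi(z)=q+Mz$ be a rational affine map on $\mathbb R^n$ with all $M_{ii}\le0$. From delayed and scaled copies of the block, unit links of ratio $r_0$ and connectors, one can build in polynomial time an acyclic network of the above kind with the following property.

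The set $P$ is divided into $n$ groups, and group $i$ has a *leader* whose split is denoted $z_i$. Let $\theta\in\{-1,\tfrac12\}$, and let $\sigma$ be an equilibrium on $[\theta,1]^P$ of any map $\tilde F$ with $\sum_p|\tilde F_p-F_p|\le0.01$. Then each $\sigma_p$ is within $0.01$ of its leader's split, and

$$\Phi_i(z)>0.02\ \Rightarrow\ z_i\le\theta+0.01,\qquad \Phi_i(z)<-0.02\ \Rightarrow\ z_i\ge0.99. \tag{6}$$

**Proof.** *Mirror versions.* Every block is built in two identical versions, labelled $+$ and $-$. To attach $p$ to a port with sign $\chi_p$ means that its route $\pm$ enters version $\pm\chi_p$ at that port. The port flows of the two versions then differ by a vector $g$, whose entry at a port is $\sum\chi_p\sigma_p$ over the pairs attached there. The block contributes $\chi_p(Bg)_{\text{port}}$ to $F_p$.

*Followers.* We create the following blocks. Each attachment uses a new pair, called a *follower*, in the group indicated.

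1. For each $M_{ij}\ne0$ with $j\neq i$, take a unit link with $b=|M_{ij}|$ and two consecutive ports, so that $B=b\begin{pmatrix}r_0&0\\1&r_0\end{pmatrix}$. Attach a follower of group $j$ to the first port with sign $\operatorname{sgn}M_{ij}$, and one of group $i$ to the second port with sign $+$.
2. For each $q_i\ne0$, do the same with $b=|q_i|$, but feed the first port by a one-route pair that uses only version $\operatorname{sgn}q_i$.
3. For each $i$, take the block of Lemma 1 scaled by $\lambda_i$. Attach $|w_k|$ followers of group $i$ to port $k$, with sign $\operatorname{sgn}w_k$.

Let $G_p$ be the contribution of these blocks to $F_p$. If all members of each group $j$ have split $z_j$, the sum of $G_p$ over group $i$ is

$$q_i+\sum_{j\ne i}M_{ij}z_j+\big(D_i+\lambda_iw^TBw\big)z_i,\qquad D_i=r_0\Big(|q_i|+\sum_{j\ne i}(|M_{ij}|+|M_{ji}|)\Big).$$

Choose $\lambda_i=(D_i-M_{ii})/|w^TBw|$, and omit the block if this is zero. The sum is then $\Phi_i(z)$.

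*Ties.* A *tie* between $p$ and $p'$ is a unit link with $br_0=N$ and one port, to which $p$ and $p'$ are attached with opposite signs. It adds $N(\sigma_p-\sigma_{p'})$ to $F_p$ and the negative of this to $F_{p'}$. For each follower, add one more pair to its group, called its *relay*. Tie the follower to the relay, and the relay to the leader.

*Routes.* The blocks are visited in the following order.

- A follower passes its tie and then its block.
- A relay passes its tie with the follower and then its tie with the leader.
- A leader passes its ties one after another.

Join consecutive stages by private connectors. Choose their lengths, and the delays of the blocks, so that every port is reached in its interval. The two routes of a pair use equal lengths, so their constant terms cancel in $F_p$. Take $K$ large enough for all flow to arrive.

No other routes arise. A follower's block is last on every route through it. From a leader's tie one can reach only later ties on the same route of that leader, and destinations. Hence a follower that turns onto its relay's route cannot reach its own block. A relay that turns onto its follower's route, or continues along its leader's route, cannot reach its own destination. The same holds for a leader that turns onto a relay's route. The order of stages also shows that the network is acyclic.

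*Estimates.* Let $\Gamma\ge1$ bound the sum of the absolute values of all coefficients of all $G_p$, constants included. Set $N=400^2\,\Gamma^3$. An equilibrium satisfies $\sum_p\tilde F_p(\sigma)(\sigma_p-1)\le0$, so

$$N\sum_{\text{ties}}(\sigma_p-\sigma_{p'})^2\le2(\Gamma+0.01)\le4\Gamma.$$

Every pair is at most two ties from its leader. Its split is therefore within $4\sqrt{\Gamma/N}=0.01/\Gamma$ of the leader's split.

Tie terms cancel when summed over a group, so the sum of $\tilde F_p$ over group $i$ is within $0.02$ of $\Phi_i(z)$. If $\Phi_i(z)>0.02$, some member has $\tilde F_p>0$, and thus $\sigma_p=\theta$. This proves the first implication in (6). The second follows in the same way. □

### 3.3 Hardness and Multiple Solutions

We use a result of Deligkas et al. (*18*). In two-action polymatrix games with total payoffs in $[0,1]$, finding an $\varepsilon$-well-supported Nash equilibrium is PPAD-hard for every $\varepsilon<1/3$. In such an equilibrium, every action that is played is within $\varepsilon$ of a best response.

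**Theorem 2** Fix a rational $r_0>0$ and a congestible link with rational data that violates (C1) or (C2). Consider relaxed NCPs on acyclic networks with many destinations whose links are free unit links, unit links of ratio $r_0$, and copies of the given link. A copy may have any $b>0$, and its profile may be preceded by free-flow values and continued in any FIFO manner. Then

*a)* it is PPAD-hard to find the inflows of a solution, even to within $1/40$ when every OD demand is one;

*b)* there are instances with $O(n)$ links that have $2^n$ solutions, any two of which differ in the aggregated inflow of a congestible link.

**Proof.** For *a)*, let player $i$ of a polymatrix game play action $\pm$ with probability $(1\pm z_i)/2$. Let $\Phi_i(z)$ be the payoff of action $-$ minus that of action $+$. This map is affine with $M_{ii}=0$. Since $|\Phi_i|\le1$ on the cube, $\sum_j|M_{ij}|\le1$.

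Apply Lemma 2. Inflows within $1/40$ of a solution give the leaders' splits $z$ to within $0.05$. Round every estimate of absolute value at least $0.9$ to $\pm1$. The resulting $z'$ satisfies $\|z'-z\|_\infty\le0.15$. If $\Phi_i(z')>1/4$, then $\Phi_i(z)>0.1$, so $z_i\le-0.99$ by (6) and $z_i'=-1$. The opposite case is symmetric. Thus $z'$ is a $1/4$-well-supported equilibrium.

For *b)*, take one group with $\Phi(z)=-z$, and let $\sigma$ be an equilibrium on $[\tfrac12,1]^P$. By Lemma 2, every $\sigma_p\ge0.98$. The lower bounds are inactive, so $\sigma$ is an equilibrium on $[-1,1]^P$. By mirror symmetry, so is $-\sigma$. At a port with $w_k\neq0$ on the first link of the block, their inflows differ by at least $0.98$. Now take $n$ disjoint copies of this network. □

The proof applies unchanged to any $\tilde F$ allowed by Lemma 2, provided for *b)* that $\tilde F$ is continuous and odd.

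## 4. Thresholds for the inflow coefficient

### 4.1 Constant Frozen Travel Times

For $\tau\ge1$, write $\tau=m+\varphi$ with $m$ an integer and $0\le\varphi<1$. Define

$$\rho(\tau)=-\min_{\phi}\Big(\sum_{n=1}^m\cos n\phi+\varphi\cos(m+1)\phi\Big). \tag{7}$$

For example, $\rho(1)=1$ and $\rho(2)=9/8$.

**Theorem 3** *a)* Suppose every link has a constant profile $\bar\tau_a$, and $r_a\ge\rho(\bar\tau_a)$ on every congestible link. Then the relaxed NCP is solvable in polynomial time and has unique aggregated inflows on congestible links.

*b)* Let $\alpha\ge1$ and $0<r<\rho(\alpha)$ be rational. Then both conclusions of Theorem 2 hold at the empty base, on networks in which every free-flow time is $1$ or $\alpha$ and every congestible link has ratio $r$.

*c)* As $\tau\to\infty$, $\rho(\tau)/\tau\to-\min_{y>0}(\sin y)/y=0.2172\ldots$

**Proof.** A constant profile has $e^{k+1}=e^k+1$, so (C1) holds. By (3), $X_{kj}$ is $1$ for $1\le k-j\le m$, is $\varphi$ for $k-j=m+1$, and is zero otherwise. Let $f(\phi)$ be the expression in parentheses in (7). Parseval's identity gives

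$$u^T(rI+X)u=\frac1{2\pi}\int_{-\pi}^{\pi}\Big|\sum_ku^ke^{\mathrm ik\phi}\Big|^2\,(r+f(\phi))\,d\phi.$$

If $r\ge\rho$, then $r+f$ is nonnegative and has finitely many zeros. The form is positive definite, and Theorem 1 gives *a)*.

If $r+f(\phi_0)<0$, then on a long enough horizon the form is negative at $(\cos k\phi_0)_k$ or at $(\sin k\phi_0)_k$. So (C2) fails, and Theorem 2 with $r_0=r$ gives *b)*.

For *c)*, on $(0,\pi]$ the function $f$ differs by at most $3/2$ from $\sin y/(2\sin(\phi/2))$, where $y=(m+\tfrac12)\phi$. After division by $m$, this quotient converges to $(\sin y)/y$ uniformly for bounded $y$, and it is $O(1/y)$ uniformly in $m$. □

The restriction to constant profiles cannot be dropped for the weights (2).

**Corollary 1** Use the weights (2), and let $r>0$ be any rational number. Both conclusions of Theorem 2 hold on networks in which every congestible link has ratio $r$. The profiles can be taken to be loadings of nonnegative base inflows, arbitrarily close to free flow.

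**Proof.** Take $\alpha=b=1$ and a base inflow $\delta>0$ in interval 2 only. All frozen times lie in $[1,1+\max(r,1)\delta]$, so FIFO holds for small $\delta$. We have $e^1=1$ and $e^2=2+r\delta$. Hence $V_{31}>0=W_{31}$, and (C1) fails. A delayed copy with another value of $b$ is loaded by the delayed pulse $\delta/b$. Apply Theorem 2 with $r_0=r$. □

The base inflows in this corollary are not claimed to be feasible for the demand.

### 4.2 The Unrelaxed Model in Light Traffic

Let the demand be $\varepsilon d$. Call a base inflow *admissible* if no $\bar u_a^k$ exceeds the total demand. Every conserved flow is admissible, and so is every iterate of the algorithm in (*3*).

**Theorem 4** *a)* Fix a network, a horizon and $d$, with $r_a\ge\rho(\alpha_a)$ on every congestible link. There is a constant $C$ such that the following holds for all small $\varepsilon$. Every solution of the relaxed NCP at an admissible base, and hence every solution of *NCPDUE*, has aggregated inflows on congestible links within $C\varepsilon^{3/2}$ of those obtained at the empty base.

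*b)* Let $\alpha$, $r$ and the class of networks be as in Theorem 3*b)*. With OD demands equal to a suitable $\varepsilon$ of polynomial bit length, it is PPAD-hard to find the inflows of a solution to within $\varepsilon/40$. This holds for *NCPDUE* and for the relaxed NCP at any admissible base. Moreover, on one fixed network and for all small $\varepsilon$, *NCPDUE* has two solutions whose inflows to a congestible link differ by at least $0.9\varepsilon$.

**Proof.** An admissible base has $\bar\tau=\alpha+O(\varepsilon)$. Its profiles are therefore FIFO, and $V$, $W$ and $X$ are within $O(\varepsilon)$ of their values at the empty base.

For *a)*, put $y=\eta-\eta^0$. Backward induction in (5) gives $y=O(\varepsilon)$. The columns of $W$ sum to one, so the right side of (4a) is $c+Ju+\Omega y$, where $c$ does not depend on the base. Flow conservation reads $\Lambda u=\varepsilon d$. Mark the quantities of the empty base by primes, so that $\Omega'=-\Lambda'^T$. Complementarity gives

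$$(u-u')^T(Ju+\Omega y-J'u'-\Omega'y')\le0.$$

Since $\Lambda'(u-u')=(\Lambda'-\Lambda)u$, it follows that

$$(u-u')^TJ'(u-u')\le(u-u')^T\big[(J'-J)u+(\Omega'-\Omega)y\big]+\big[(\Lambda'-\Lambda)u\big]^T(y-y')=O(\varepsilon^3).$$

By the proof of Theorem 3, the left side is positive definite in the aggregated inflows of the congestible links. This proves *a)*.

For *b)*, use the networks of Theorem 3*b)*. The two routes of a pair have equal free-flow times. Let $\tilde F$ be their travel time difference divided by $\varepsilon$. Propagating flows forward and costs backward through the acyclic network gives $\tilde F=F+O(\varepsilon)$, uniformly over splits and admissible bases. Each link enlarges the error bound by a factor polynomial in the numerical data and the horizon. Thus some $\varepsilon$ of polynomial bit length gives $\sum_p|\tilde F_p-F_p|\le0.01$.

For *NCPDUE*, load the splits $\sigma$ themselves, link by link in topological order. The resulting $\tilde F(\sigma)$ is continuous and obeys the same bound, and its equilibria are the solutions of *NCPDUE*. It is odd on the mirror-symmetric network used for Theorem 2*b)*. Both claims now follow as in Theorem 2, since port flows change by only $O(\varepsilon^2)$. □

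### 4.3 Varying Frozen Travel Times with Matched Weights

Corollary 1 suggests replacing $W$ by $V$, so that only (C2) remains. For an integer $m$, let $\rho^*(m)$ be the least ratio for which (C2) holds on every horizon and for every profile with $1\le\bar\tau^k\le m$. By Theorems 1 and 2, $\rho^*(m)$ separates polynomial solvability from PPAD-hardness for these profiles with matched weights. We estimate it by means of two lemmas.

The first is a corner-cutting inequality. Its extremal shape, a rectangle with a rounded corner, is familiar from the Cheeger problem (*19*).

**Lemma 3** Let a Lipschitz curve of length $\mathcal L$ run from $(0,h')$ to $(h,0)$, moving only rightward and downward. The area $\mathcal A$ between the curve and the axes satisfies

$$4\mathcal A\le h^2+h'^2+\frac{4}{4+\pi}\mathcal L^2.$$

**Proof.** We may assume $h+h'>0$. Let $x$ and $y$ be the distances from a point of the curve to the right and top sides of the rectangle $[0,h]\times[0,h']$. Then $\mathcal C=hh'-\mathcal A=\int x\,dy$. Put $\varrho=(h+h')/4$ and $\xi=\max(0,1-x/\varrho)$. Arc length satisfies $ds\ge\sqrt{1-\xi^2}\,|dx|+\xi\,dy$. Integration gives

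$$\mathcal L\ge h-(1-\pi/4)\varrho+h'-\mathcal C/\varrho.$$

Hence

$$4\mathcal C\ge(12+\pi)\varrho^2-4\varrho\mathcal L\ge8\varrho^2-\frac4{4+\pi}\mathcal L^2.$$

The claim follows because $4hh'-(h+h')^2/2\le h^2+h'^2$. □

**Lemma 4** Let $R:\{1,\dots,n\}\to\{1,\dots,n\}$ be nondecreasing, with $v\le R(v)\le v+\omega-1$. Set $H_{vv'}=1$ if $\max(v,v')\le R(\min(v,v'))$, and $H_{vv'}=0$ otherwise. Then every eigenvalue of $H$ is at least $-4\omega/(4+\pi)$.

The matrices $H-I$ are the adjacency matrices of the unit interval graphs with clique number at most $\omega$.

**Proof.** Suppose that $Hf=-\mu f$, with $f\ne0$ and $\mu>4\omega/(4+\pi)$. Row $v$ of $H$ is supported on an interval $\{l(v)+1,\dots,R(v)\}$. With the partial sums $U_j=f_1+\dots+f_j$ and $U_0=0$, the eigenvalue equation reads

$$\mu f_v=U_{l(v)}-U_{R(v)}. \tag{8}$$

Index $v$ *crosses* a level $y$ if $y$ lies strictly between $U_{v-1}$ and $U_v$. We ignore the finitely many levels $U_j$.

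*An extremal stretch.* A *stretch* is a pair $0\le i<j\le n$ with $j\le R(i+1)$. For $y$ between $U_i$ and $U_j$, let $\gamma(y)$ be the largest $|f_v|$ among the indices $v\in(i,j]$ that cross $y$ in the direction from $U_i$ to $U_j$. Define

$$E(i,j)=(U_j-U_i)^2+\mu\int\gamma(y)\,dy.$$

Choose a stretch with the largest value $E>0$. Replacing $f$ by $-f$ if necessary, assume $h=U_j-U_i>0$.

Let $j^+$ minimize $U$ on $[j,R(j+1)]$, with $j^+=j$ if $j=n$, and put $h'=U_j-U_{j^+}$. For $0<p<h$, let $v(p)$ be the last index in $(i,j]$ that crosses $U_j-p$. For $0<q<h'$, let $v'(q)$ be the first index after $j$ that crosses $U_j-q$. These crossings are upward and downward, respectively. The function $v$ is nonincreasing and $v'$ is nondecreasing. Define

$$\mathcal D=\{(p,q)\in(0,h)\times(0,h'):\ v'(q)\le R(v(p))\},$$

and let $\mathcal D_p$ be its section at $p$. Reversing the order of the indices preserves the hypotheses. Let $\tilde{\mathcal D}$ be the set obtained in the same way at the other end $i$ of the stretch.

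*A lower bound on the areas.* Suppose $v\in(i,j]$ crosses $U_j-p$. Then $j\le R(v)\le R(v(p))$. Every $q<U_j-U_{R(v)}$ satisfies $q<h'$ and $v'(q)\le R(v)$. Therefore $U_j-U_{R(v)}\le|\mathcal D_p|$. In the same way, $U_{l(v)}-U_i\le|\tilde{\mathcal D}_{h-p}|$. By (8),

$$\mu f_v\le|\mathcal D_p|+|\tilde{\mathcal D}_{h-p}|-h.$$

Take the index that attains $\gamma(U_j-p)$ and integrate over $p$. This gives

$$E\le|\mathcal D|+|\tilde{\mathcal D}|. \tag{9}$$

*An upper bound on the areas.* If $h'=0$, then $|\mathcal D|=0$. Otherwise put

$$t(p)=\int_0^p\frac{d\zeta}{|f_{v(\zeta)}|},\qquad t'(q)=\int_0^q\frac{d\zeta}{|f_{v'(\zeta)}|}.$$

Each index contributes at most one to these integrals. Thus $t(p)\le j-v(p)+1$ and $t'(q)\le v'(q)-j$. It follows that $t(h)\le\omega$ and $t'(h')\le\omega$, and that $t(p)+t'(q)\le\omega$ on $\mathcal D$.

Let $\mathcal P$ and $\mathcal Q$ be the inverses of $t$ and $t'$, extended as constants up to $\omega$. The curve $s\mapsto(\mathcal P(s),\mathcal Q(\omega-s))$, $0\le s\le\omega$, runs from $(0,h')$ to $(h,0)$, and $\mathcal D$ lies below it. By the Cauchy-Schwarz inequality, its length satisfies

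$$\frac{\mu}{\omega}\mathcal L^2\le\mu\int_0^h|f_{v(p)}|\,dp+\mu\int_0^{h'}|f_{v'(q)}|\,dq\le(E-h^2)+\big(E(j,j^+)-h'^2\big).$$

We have $E(j,j^+)\le E$, $\mathcal L>0$ and $\mu/\omega>4/(4+\pi)$. Lemma 3 therefore gives $4|\mathcal D|<2E$. The same argument gives $4|\tilde{\mathcal D}|<2E$, and together these contradict (9). □

**Theorem 5** For every integer $m\ge1$,

$$\rho^*(m)\le\frac12+\frac{2(m+1)}{4+\pi}.$$

Moreover,

$$\liminf_{m\to\infty}\frac{\rho^*(m)}{m}\ge\frac1{6\arcsin(1/3)+4\sqrt2-4}=0.27057\ldots$$

The upper bound has slope $2/(4+\pi)\approx0.28005$.

**Proof.** *Upper bound.* For $\xi\in[0,1]$, put

$$R_\xi(j)=\min\big\{K,\ \lceil(1-\xi)e^j+\xi e^{j+1}\rceil\big\}.$$

By FIFO, $R_\xi$ is nondecreasing, and $j\le R_\xi(j)\le j+m$. By (2) and (3), $X_{kj}$ is the measure of the set of $\xi$ for which $j<k\le R_\xi(j)$. Hence $I+X+X^T=\int_0^1H_\xi\,d\xi$, where each $H_\xi$ is as in Lemma 4 with $\omega=m+1$. So (C2) holds whenever $2r-1\ge4(m+1)/(4+\pi)$.

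*Lower bound.* Put

$$c=\arcsin\tfrac13,\qquad \ell=2c+\sqrt2-1,\qquad L=2\ell-c,\qquad \phi=\tfrac\pi4-\tfrac c2,$$

so that $\cos\phi=\sqrt{2/3}$. Define $g(t)=\sqrt{3/2}\,\sin(t+\phi)$ on $[0,c]$ and $g(t)=1$ on $[c,\ell-c]$, and extend it by $g(\ell-t)=g(t)$. Direct integration gives

$$\int_0^{c-t}g=1-g(t)\quad(0\le t\le c),\qquad \int_0^\ell g=1. \tag{10}$$

On the cell $[i\ell,(i+1)\ell)$, set

$$f(t)=(-1)^ig(t-i\ell),\qquad \mathcal E(t)=\min\{t+L,\ (i+2)\ell\}.$$

Then $\mathcal E$ is nondecreasing and $\ell\le\mathcal E(t)-t\le L$. Say that two times *overlap* if the later is at most $\mathcal E$ of the earlier. Equivalently, they lie in equal or adjacent cells and are at most $L$ apart.

A time $t\in[0,c]$ overlaps its own cell, the previous cell, and all but the last $c-t$ of the next cell. By (10), the integral of $f$ over these times is $1-1-g(t)=-f(t)$. A time in $[c,\ell-c]$ overlaps all three cells, so the integral is $-1=-f(t)$. Symmetry covers all other times. Thus the integral operator of the overlap relation maps $f$ to $-f$. When $f$ is truncated to many cells, its Rayleigh quotient approaches $-1$.

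Replace $\mathcal E$ by the strictly increasing function $\mathcal E_\delta(t)=(1-\delta)\mathcal E(t)+\delta(t+L)$. With $t_k=(k-1)L/m$, set $e^k=(m/L)\mathcal E_\delta(t_k)$ and $u^k=f(t_k)$. For $m\ge2$ this is a profile with values in $[1,m]$. For $j<k$, we have $X_{kj}=1$ when $k\le e^j$, and $X_{kj}=0$ when $k-1\ge e^{j+1}$. Therefore

$$\frac Lm\cdot\frac{u^T(X+X^T)u}{u^Tu}$$

is a quotient of Riemann sums, which converges to the Rayleigh quotient for $\mathcal E_\delta$. Let $m\to\infty$, then $\delta\to0$, and then let the number of cells grow. This gives $\liminf2\rho^*(m)/m\ge1/L$. □

The upper bound covers all profiles, including all FIFO loadings. The profile in the lower bound is FIFO, but we do not claim that it is a loading of (1).

## 5. Numerical examples

Table 1 evaluates (7) at free flow for the test network of (*3*), where $\Delta=0.25$ minutes and $\beta^u=0.00125$ on every link.

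**Table 1** Ratios used in (*3*) and thresholds at the empty base (rounded)

| Links | $\alpha/\Delta$ | $\beta^x$ | Ratio used | Minimizing $\phi$ | Threshold $\rho$ | Required $\beta^u$ |
|---|---|---|---|---|---|---|
| 1, 2, 4, 5 | 4.8 | 0.01 | 0.50 | 0.85 | 1.62 | 0.0041 |
| 3 | 8.64 | 0.0056 | 0.89 | 0.49 | 2.45 | 0.0034 |
| 6 | 9.6 | 0.005 | 1.00 | 0.44 | 2.66 | 0.0033 |

On every link the threshold is about three times the ratio used. That network is small and has one destination, so its successful solution is consistent with our results. However, links with the same parameters can be used in the construction of Theorem 2.

The required coefficient is not a small perturbation. Under a constant inflow and profile, $x=\bar\tau u$, so the inflow term is the fraction $r/\bar\tau$ of the link flow term. At the threshold this fraction is 34 percent on link 1. Refining the time grid does not remove it, since by Theorem 3*c)* it tends to 21.7 percent.

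## 6. Conclusions and future research

We determined how large an inflow term makes the relaxed NCP easy on every multi-destination network. For constant frozen travel times the threshold is exactly $\rho(\bar\tau)$, and it also governs *NCPDUE* to first order in light traffic. For varying frozen travel times, no coefficient suffices with the original weights. With matched weights, a ratio of about 0.28 times the largest frozen travel time suffices for every FIFO profile, up to an additive constant.

Three questions remain. First, Theorem 5 does not identify the asymptotic constant. We expect its lower bound to be the true value, but have not proved this. Second, our hard instances use many destinations, and the threshold may differ for a single destination. Third, easy subproblems do not by themselves make the outer iteration converge. Theorem 4 controls its iterates only in light traffic, and only up to an error of order $\varepsilon^{3/2}$.
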